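# Inductive Matrix Completion with Corrupted Features: Exact Recovery from Linearly Many Entries and a Sharp Threshold

Claude

*Autonomous unpublished manuscript*

**Abstract**

Side information allows a $d\times d$ matrix of rank $r$ to be learned from a number of entries that is linear in the number $n$ of features. We ask whether this remains true when some feature vectors are arbitrarily wrong. The answer depends on when they are falsified.

If this happens before the entries are sampled, a constant fraction of wrong features is harmless: for well-spread features, $O(nr\log n)$ entries give exact recovery at a linear rate. If it happens afterwards, there is a threshold, which for Gaussian features and large $r$ lies at the corrupted fraction $\sqrt{2/(\pi r)}$. Any fixed factor below it, a polynomial-time algorithm converges linearly from the optimal $O(nr)$ entries. Any fixed factor above it, low-degree tests need nearly $n^2/r$ entries, even if every rating is correct, although $O(nr)$ entries still determine the matrix. None of our guarantees depends on the condition number.

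## 1 Introduction

In recommendation, multi-label learning and gene-disease prediction, the rows and columns of a partially observed matrix come with features. Inductive matrix completion (IMC) models the matrix as $L^*=X_LM^*X_R^\top$. Here $X_L,X_R\in\mathbb R^{d\times n}$ hold the features of users and items, and $M^*\in\mathbb R^{n\times n}$ is an unknown matrix of rank $r$ (Jain and Dhillon, 2013; Xu et al., 2013).

Ordinary regression finds $M^*$ from about $n^2$ entries, so the purpose of the low-rank model is to bring this down to about $nr$. Zhang, Du and Gu (2018) gave the first linearly convergent algorithm with sample complexity linear in $n$, and proposed noisy side information as a next step. Yang and Ma (2026) treated features whose span is slightly inaccurate, with an error proportional to the inaccuracy.

Features can also be grossly wrong. Profiles are self-reported, records are mismatched, and accounts are forged. A single bad feature vector can move the span of $X_L$ by nearly a right angle. This leads to the following question.

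**How many feature vectors can be wrong before efficient exact recovery needs more than linearly many entries?**

We answer it for the two natural kinds of corruption.

1. *Features corrupted before sampling.* A fraction independent of $n$, $d$ and $r$ can be tolerated with $O(nr\log n)$ entries (Theorem 5.1).
2. *Features corrupted after sampling.* For Gaussian features, the critical fraction of corrupted observations is
$$\beta_r:=\frac{\mathbb E|\langle g,g'\rangle|}{r}=\big(1+O(1/r)\big)\sqrt{\frac{2}{\pi r}},\tag{1.1}$$
where $g,g'\sim N(0,I_r)$ are independent. Fix $\eta>0$ and let $r$ be large enough. Below $(1-\eta)\beta_r$, $O(nr)$ entries suffice in polynomial time (Theorem 5.2). Above $(1+\eta)\beta_r$, tests of degree $D$ cannot even detect the matrix from $o(n^2/(rD^2))$ entries (Theorem 5.4).

The lower bound is a theorem about low-degree polynomials. Its extension to all polynomial-time algorithms is conjectural, as is usual for average-case problems.

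### 1.1 Main Challenges and Technical Insights

A genuine observation is a triple $(x,y,z)$ with $z=x^\top M^*y$. Standard robust regression would control the covariance of the $n^2$-dimensional vectors $x\otimes y$, which takes order $n^2$ samples. With $O(nr)$ samples we can control only the covariance of $x$, that of $y$, and that of $x\otimes y$ on a subspace of dimension $O(nr)$.

Our first observation is that the dangerous outliers are coordinated pairs. Let $M^*=UV^\top$ with orthonormal $U$ and $V$, and consider the average of $\operatorname{sign}(z)\,x^\top M^*y$. A genuine triple contributes $r\beta_r$ in expectation. A forged triple with $U^\top x=-\operatorname{sign}(z)V^\top y$ contributes about $-r$, although $x$ and $y$ look ordinary when examined separately. The contributions cancel when the forged fraction is $\beta_r$. An adversary who acts before sampling does not know which item a user will meet, and so cannot build such pairs.

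Our second observation lets an algorithm reach $\beta_r$ without losing a constant factor. Split the current error along the tangent space at the current iterate. The tangent space has dimension $O(nr)$, so outliers can be filtered there directly. The remaining part of the error is a compression of $M^*$, and has rank at most $r$ whatever the rank of the iterate. On that part, filtering $x$ and $y$ separately limits the damage to that of the attack just described.

For the lower bound, we tune the attack so that, given the rating, the features match the first three moments of a standard Gaussian. A Fourier identity gives all higher moments in closed form, and this lets the rank grow with $n$.

### 1.2 Organization and Notation

Section 2 reviews earlier work, Section 3 defines the models, and Section 4 gives the algorithm. Section 5 states the results and Section 6 concludes. Proofs are in the appendices.

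We write $\|\cdot\|_2$, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the spectral, Frobenius and nuclear norms, and $\mathrm{SVD}_R$ for a best approximation of rank at most $R$. We also use
$$\|G\|_{(q)}=\Big(\sum_{i\le q}\sigma_i(G)^2\Big)^{1/2}=\max\{\langle G,H\rangle:\operatorname{rank}H\le q,\ \|H\|_F\le1\}.$$
The letters $c,C$ denote positive universal constants, and $c_K,C_K$ depend only on $K$. Throughout, $n\ge2$ and $1\le r\le n$.

## 2 Related Work

### 2.1 Matrix Completion with Side Information

With exact features, IMC has been solved by convex relaxation (Xu et al., 2013), alternating minimization (Jain and Dhillon, 2013; Zhong et al., 2015) and gradient descent (Zhang et al., 2018). Chiang et al. (2015) proved generalization bounds for noisy features, and Yang and Ma (2026) proved estimation bounds for inexact subspaces. Neither gives exact recovery from linearly many entries when features are grossly wrong. Chen et al. (2016) allow corrupted columns in ordinary matrix completion, where the sample size is at least linear in $d$.

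### 2.2 Robust Low-Rank Recovery

When only the responses are corrupted, $\ell_1$ methods tolerate a constant fraction of outliers among rank-one measurements (Charisopoulos et al., 2021).

The closest results that also allow corrupted covariates are the following. Li et al. (2023) study dense Gaussian sensing matrices. They use quadratically many samples, and prove a statistical query lower bound indicating that this is needed. Das and Batra (2026) obtain nearly linear sample complexity for phase retrieval, where the unknown has rank one. IMC shows both behaviours, and $\beta_r$ separates them.

Table 1: Guarantees in our notation, where $\kappa$ is the condition number and $\epsilon$ the corrupted fraction. Incoherence factors are omitted, and the assumptions on the features differ between rows.

| Result | Grossly wrong covariates | Sample complexity |
|---|---|---|
| Zhang et al. (2018) | none | $O(r^2\kappa^2n\log n\log d)$ |
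| Yang and Ma (2026) | none | $O(r^2\kappa^2n\log d)$ |
| Li et al. (2023), dense sensing | $\epsilon=O((\kappa r)^{-3})$ | $\tilde O(n^2r^2/\epsilon)$ |
| Das and Batra (2026), $r=1$ | constant $\epsilon$ | $\tilde O(n)$ |
| Theorem 5.1, before sampling | constant $\epsilon$ | $O(nr\log n)$ |
| Theorem 5.2, after sampling | $\epsilon\le(1-\eta)\beta_r$ | $O(nr)$ |
| Theorem 5.4, degree-$D$ tests | $\epsilon\ge(1+\eta)\beta_r$ | $\Omega(n^2/(rD^2))$ |

We borrow several tools:

- Hard thresholding with residual signs and an enlarged rank is due to Foucart and Subramanian (2019). Our thresholding estimate follows Liu and Barber (2020), and geometric step sizes go back to Goffin (1977).
- Covariance filtering is due to Diakonikolas et al. (2016). Pensia et al. (2020) combined it with robust losses.
- The minimax and Gaussian rounding argument for the existence of weights follows Depersin and Lecué (2022) and Diakonikolas, Kane and Pensia (2020).
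- Moment matching conditional on the response comes from Diakonikolas, Kong and Stewart (2019). See Kunisky et al. (2019) for the low-degree method.

## 3 Problem Setup and Preliminaries

We draw $m$ positions independently and uniformly from $[d]\times[d]$. The $k$-th position selects a row $\bar x_k$ of $X_L$, a row $\bar y_k$ of $X_R$, and the rating
$$\bar z_k=\bar x_k^\top M^*\bar y_k+e_k,\qquad \operatorname{rank}M^*\le r,\qquad \frac1m\sum_k|e_k|\le\nu.$$
The errors $e_k$ are arbitrary, and $\nu=0$ is the noiseless case. The goal is to recover $M^*$, which predicts the rating of any user and item with correct features. We write $\bar x,\bar y$ for a generic pair of sampled rows.

In the *Gaussian model*, the vectors $\bar x_k,\bar y_k$ are independent $N(0,I_n)$. This describes Gaussian feature matrices with $d\gg m^2$, since a row or column is then repeated with probability at most $m^2/d$.

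**Definition 3.1** (Oblivious $\epsilon$-corruption). Before the positions are drawn, an adversary replaces at most $\epsilon d$ rows of each of $X_L$ and $X_R$. The learner receives only the modified matrices. After the positions are drawn, the adversary may change all ratings of the affected users and items, and $\epsilon m$ further ratings.

**Definition 3.2** (Adaptive $\epsilon$-corruption). After the positions are drawn, an adversary replaces at most $\epsilon m$ of the triples $(\bar x_k,\bar y_k,\bar z_k)$ by arbitrary triples.

In both cases the adversary knows $M^*$. The received triples are $(x_k,y_k,z_k)$. We put $A_k=x_ky_k^\top$ and $\bar A_k=\bar x_k\bar y_k^\top$.

Incoherence alone does not permit exact recovery here. If $X_Lu$ is supported on $\epsilon d$ users, the adversary can erase all information about $u^\top M^*$. We therefore use the following condition, and assume no incoherence of $L^*$.

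**Assumption 3.3** (Spread features). For some $K\ge1$ and all unit vectors $u$,
$$\mathbb E\langle u,\bar x\rangle^2\le K^2\quad\text{and}\quad\mathbb E|\langle u,\bar x\rangle|\ge1/K,$$
and the same holds for $\bar y$.

Gaussian feature matrices satisfy this with $K=2$, with high probability, once $d\ge Cn$.

## 4 The Proposed Algorithm

The algorithm takes subgradient steps on a weighted $\ell_1$ loss. The two corruption models call for different filters.

**Oblivious filter.** Let $\epsilon_0=10^{-6}K^{-8}$, and let $\tilde x_1,\dots,\tilde x_d$ be the received user features. Find $a\in[0,1]^d$ such that
$$\sum_ia_i\ge(1-\epsilon_0)d,\qquad\frac1d\sum_ia_i\tilde x_i\tilde x_i^\top\preceq2K^2I.\tag{4.1}$$
Replace $\tilde x_i$ by zero if $a_i<1/2$ or $\|\tilde x_i\|^2>4K^2n/\epsilon_0$. Treat the items in the same way, and form the triples from the cleaned features.

**Adaptive filter.** This filter has parameters $\zeta,\tau$ and depends on the iterate $M$. Let $Q_L,Q_R$ project onto the orthogonal complements of the column and row spaces of $M$. Define
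$$\mathcal T=\{H:Q_LHQ_R=0\},\qquad G(w)=\frac1m\sum_kw_k\operatorname{sign}(z_k-\langle A_k,M\rangle)A_k.$$
Call $w\in[0,1]^m$ *admissible* if $\sum_kw_k\ge(1-2\tau)m$ and
$$\Big\|\frac1m\sum_kw_k(x_kx_k^\top-I)\Big\|_{(r)}\le10\zeta,\qquad\Big\|\frac1m\sum_kw_k(y_ky_k^\top-I)\Big\|_{(r)}\le10\zeta,\tag{4.2}$$
$$\max_{H\in\mathcal T,\ \|H\|_F\le1}\ \frac1m\sum_kw_k\langle A_k,H\rangle^2\le\frac8\tau,\tag{4.3}$$
$$\|G(w)\|_{(3R)}\le4.\tag{4.4}$$

---
**Algorithm 1** Filtered subgradient method for IMC

**Input:** corrupted data; rank $r$; noise level $\nu$; any bound $\bar\rho\ge\|M^*\|_F$; parameters $\alpha,B$.

Set $\theta=\alpha/B$, $\ R=r+\lceil64r/\theta^4\rceil$ and $\rho_t=\max\{(1-\theta^2/8)^t\bar\rho,\ 8\nu/\alpha\}$.

**Phase 1.** In the oblivious model, apply the oblivious filter.

**Phase 2.** Set $M_0=0$. For $t=0,1,\dots$:

1. In the oblivious model take $w=\mathbf 1$. In the adaptive model take any admissible $w$ at $M_t$.
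2. With $G_t=G(w)$ evaluated at $M_t$, set $M_{t+1}=\mathrm{SVD}_R\big(M_t+(\alpha\rho_t/B^2)\,G_t\big)$.

---

## 5 Main Theory

We say that Algorithm 1 *succeeds* if its filters are feasible and $\|M_t-M^*\|_F\le\rho_t$ for all $t$. When $\nu=0$, this means linear convergence to $M^*$.

**Theorem 5.1** (Oblivious corruption). Suppose Assumption 3.3 holds, $\epsilon\le10^{-6}K^{-8}$ and $m\ge C_Knr\log n$. Against any oblivious adversary, Algorithm 1 with $\alpha=1/(8K^2)$ and $B=5K^2$ succeeds with probability at least $1-n^{-3}$.

The tolerated fraction does not depend on the rank, and the sample size does not depend on $d$. We now turn to the adaptive model.

**Theorem 5.2** (Recovery up to the threshold). In the Gaussian model, let $\eta\in(0,1)$ and suppose
$$\epsilon\le\min\{(1-\eta)\beta_r,\ c\eta^4\},\qquad m\ge C\eta^{-6}nr.$$
Take $\zeta=\eta/200$, $\tau=\zeta^2$, $\alpha=\eta/2$ and $B=4$. With probability at least $1-9e^{-n}$, Algorithm 1 succeeds simultaneously for all $M^*$ of rank at most $r$ and all adaptive $\epsilon$-corruptions.

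For $r\ge C\eta^{-8}$, the only restriction on $\epsilon$ is $\epsilon\le(1-\eta)\beta_r$. The order $nr$ is optimal, since $M^*$ has $r(2n-r)$ degrees of freedom. The scale $r^{-1/2}$ is also attainable for fixed feature matrices.

**Theorem 5.3** (Fixed features). Suppose that Assumption 3.3 holds, that $X_L^\top X_L=X_R^\top X_R=dI$, and that all rows have squared norm at most $\mu n$. Suppose also that
$$\mathbb E\langle\bar x\bar x^\top-I,H\rangle^2\le2K^2\|H\|_F^2\quad\text{whenever }\operatorname{rank}H\le r,$$
and likewise for $\bar y$. Take $\zeta=1/(80K^2)$, $\tau=\zeta^2/K^2$, $\alpha=1/(2K^2)$ and $B=4$. If $\epsilon\le c_K/\sqrt r$ and $m\ge C_K\mu nr\log n$, then with probability at least $1-n^{-3}$ Algorithm 1 succeeds for all adaptive $\epsilon$-corruptions.

For the lower bound, let $\mathbb Q$ be the law of $m$ independent triples in which $x\sim N(0,I_n)$, $y\sim N(0,I_n)$ and $z\sim\langle g,g'\rangle$ are mutually independent. Such data involve no matrix at all. A *test of degree $D$* is a polynomial of degree at most $D$ in the features, whose coefficients are arbitrary square-integrable functions of the ratings.

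**Theorem 5.4** (Hardness beyond the threshold). Consider the noiseless Gaussian model with $M^*=UV^\top$, where $U,V$ are independent uniformly random $n\times r$ matrices with orthonormal columns. Let $\delta\in(0,1]$ and $\epsilon\ge\beta_r+2/r+2\delta$. There is an adversary that never changes a rating, and that changes the features of more than $\epsilon m$ triples with probability at most $e^{-2\delta^2m}$, for which the law $\mathbb P$ of the data satisfies
$$(\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f)^2\le\Big[\exp\Big(\frac{CmD^2}{\delta^2n^2}\Big)-1\Big]\operatorname{Var}_{\mathbb Q}f$$
for every test $f$ of degree $D\le c(\delta^2n)^{1/3}$.

If $\epsilon\ge(1+\eta)\beta_r$ and $r\ge C\eta^{-2}$, we may take $\delta=\eta\beta_r/4$. The bracket then tends to zero whenever $m=o(\eta^2n^2/(rD^2))$.

This testing problem is no harder than recovery when $\epsilon\le1/4$. Suppose an estimate satisfies $\|\hat M-M^*\|_F\le c\|M^*\|_F$. On a fresh genuine triple, $|x^\top(\hat M-M^*)y|<\sqrt{cr}<|z|$ with probability tending to one as $c\to0$, uniformly in $r$. Hence the event $z\,x^\top\hat My>0$ has probability at least $2/3$ under $\mathbb P$. Under $\mathbb Q$ it has probability at most $1/2$.

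The last result shows that the barrier is computational, and that the exponent of $n$ in it is correct.

**Proposition 5.5.** In the noiseless Gaussian model with adaptive corruption, each of the following holds with probability at least $1-9e^{-n}$.

(a) If $\epsilon\le1/10$ and $m\ge Cnr$, then $M^*$ is the only matrix of rank at most $r$ that fits at least $(1-\epsilon)m$ triples.

(b) If $\epsilon\le c$ and $m\ge Cn^2$, a polynomial-time variant of Algorithm 1 succeeds.

Thus, for large fixed $r$, the sample complexity jumps from linear to quadratic in $n$ as $\epsilon$ crosses $\beta_r$, in the low-degree sense of Theorem 5.4.

**Remark 5.6** (Running time). We count real arithmetic operations and eigenvalue computations. To find admissible weights, first set $w_k=0$ whenever $\|x_k\|^2$ or $\|y_k\|^2$ exceeds $2m$. By (A.3) below, this removes no genuine triple. The largest ratio of left side to right side in (4.2)–(4.4) is then a convex function of $w$ with polynomially bounded Lipschitz constant. Its minimum is at most $1/2$ by Lemma A.4. The projected subgradient method therefore finds a point of value at most $1$ in polynomially many steps. Problem (4.1) is solved in the same way, after discarding rows of squared norm above $K^2d$. In the noiseless case, accuracy $\iota$ takes $O(\theta^{-2}\log(\bar\rho/\iota))$ iterations.

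## 6 Conclusions and Future Work

Linear sample complexity in IMC survives a constant fraction of wrong features, provided they are fixed before the entries are sampled. When they are chosen afterwards, it survives up to the fraction $\sqrt{2/(\pi r)}$, and low-degree methods can go no further.

Our threshold is sharp only as $r\to\infty$, and we do not determine its value at small ranks. The adaptive results also assume that the covariance of the genuine features is known. It would be useful to remove this assumption, to implement the adaptive filter in nearly linear time, and to derive the lower bound from a standard hardness assumption.

## A Proofs of the Main Results

We use three lemmas, which are proved in Appendix B.

**Lemma A.1** (Convergence). Let $\theta\le1/2$. Suppose that at every iteration, with $\Delta=M^*-M_t$,
$$\langle G_t,\Delta\rangle\ge\alpha\|\Delta\|_F-2\nu\quad\text{and}\quad\|G_t\|_{(3R)}\le B.$$
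Then $\|M_t-M^*\|_F\le\rho_t$ for all $t$.

**Lemma A.2** (Concentration after deletions). Let $\zeta,\tau\in(0,1)$. Let $Z_1,\dots,Z_m$ be independent copies of a random $n\times n$ matrix $Z$ with $\mathbb E\langle Z,H\rangle^2\le b^2\|H\|_F^2$ whenever $\operatorname{rank}H\le q$. Consider the event that
$$\Big|\frac1m\sum_ku_k\psi(\langle Z_k,H\rangle)-\mathbb E\psi(\langle Z,H\rangle)\Big|\le(b\sqrt\tau+2\zeta)\|H\|_F$$
for both $\psi(s)=s$ and $\psi(s)=|s|$, all $H$ of rank at most $q$, and all $u\in[0,1]^m$ with $\sum_ku_k\ge(1-\tau)m$.

(i) Suppose $Z=xy^\top$ or $Z=xx^\top-I$, with independent standard Gaussian $x,y$. If $m\ge Cnq/\zeta^2$, the event has probability at least $1-3e^{-n}$.

(ii) Suppose $\|Z\|_2$, $\|\mathbb EZZ^\top\|_2$ and $\|\mathbb EZ^\top Z\|_2$ are at most $\Lambda n$. If $m\ge C\Lambda nq\log n/\zeta^2$, it has probability at least $1-3n^{-7}$.

**Lemma A.3** (Population loss). Let $x,y$ be independent, and put $\phi(H)=\mathbb E|x^\top Hy|$.

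(a) If $\mathbb E|\langle u,x\rangle|\ge a$ and $\mathbb E|\langle u,y\rangle|\ge a$ for all unit $u$, then $\phi(H)\ge a^2\|H\|_F$.

(b) Let $x,y$ be standard Gaussian, and let $Q,Q'$ be orthogonal projections. If $N=QHQ'$ has rank at most $r$, then $\phi(H)\ge\beta_r\|N\|_*$.

With $\Delta=M^*-M$, the residual of a genuine triple is $\langle A_k,\Delta\rangle+e_k$. Every genuine triple therefore satisfies
$$\operatorname{sign}(z_k-\langle A_k,M\rangle)\,\langle A_k,\Delta\rangle\ge|\langle A_k,\Delta\rangle|-2|e_k|.\tag{A.1}$$

### A.1 Proof of Theorem 5.1

The indicator of the uncorrupted users satisfies (4.1), even with $K^2$ in place of $2K^2$. For any solution $a$, at most $2\epsilon_0d$ users have $a_i<1/2$, and the others satisfy $\frac1d\sum\tilde x_i\tilde x_i^\top\preceq4K^2I$. Taking traces shows that the norm test removes at most $\epsilon_0d$ more. So the cleaned matrix differs from $X_L$ in at most $4\epsilon_0d$ rows.

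Let $x$ be a uniformly random cleaned row. By Cauchy–Schwarz, for unit $u$,
$$\mathbb E|\langle u,x\rangle|\ge1/K-K\sqrt{4\epsilon_0}\ge1/(2K).$$
The same statements hold for a cleaned item $y$. Hence
$$\phi(H)=\mathbb E|x^\top Hy|\ge\frac{\|H\|_F}{4K^2},\qquad\mathbb E(x^\top Hy)^2\le16K^4\|H\|_F^2.$$

The cleaned features do not depend on the sampled positions, so the $A_k$ are independent copies of $xy^\top$. This is where obliviousness is used. Apply Lemma A.2(ii) with $q=3R$, $b=4K^2$, $\tau=10\epsilon_0$, $\zeta=1/(100K^2)$ and $\Lambda=C_K$. The resulting error $h=b\sqrt\tau+2\zeta$ is at most $1/(24K^2)$.

By Hoeffding's inequality, at most $9\epsilon_0m$ positions meet a changed row or column, except with probability $e^{-2\epsilon_0^2m}\le n^{-7}$. In that case at most $10\epsilon_0m$ triples are not genuine.

Consider $\frac1m\sum_k|\langle A_k,\Delta\rangle|$. The genuine triples contribute at least $\phi(\Delta)-h\|\Delta\|_F$, and the whole sum is at most $\phi(\Delta)+h\|\Delta\|_F$. The other triples therefore contribute at most $2h\|\Delta\|_F$. By (A.1),
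$$\langle G_t,\Delta\rangle\ge\phi(\Delta)-3h\|\Delta\|_F-2\nu\ge\frac{\|\Delta\|_F}{8K^2}-2\nu.$$
Also $\|G_t\|_{(3R)}\le4K^2+h\le5K^2$. Lemma A.1 completes the proof. ∎

### A.2 Proofs of Theorems 5.2 and 5.3

Put $\phi(H)=\mathbb E|\bar x^\top H\bar y|$, which is at most $\|H\|_F$. Apply Lemma A.2, with $3\tau$ in place of $\tau$, to $\bar x\bar y^\top$ with $q=3R$, and to $\bar x\bar x^\top-I$ and $\bar y\bar y^\top-I$ with $q=r$. In both theorems, $b\sqrt{3\tau}$ is at most $\sqrt3\,\zeta$ in the first case and at most $\sqrt6\,\zeta$ in the other two. The sample sizes suffice because $R=O(r/\eta^4)$ in Theorem 5.2, while $R\le C_Kr$ and $\Lambda=\mu$ in Theorem 5.3.

Thus, with the stated probability, every $u\in[0,1]^m$ with $\sum_ku_k\ge(1-3\tau)m$ satisfies
$$\Big|\frac1m\sum_ku_k|\langle\bar A_k,H\rangle|-\phi(H)\Big|\le4\zeta\|H\|_F\quad\text{whenever }\operatorname{rank}H\le3R,\tag{A.2}$$
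$$\Big\|\frac1m\sum_ku_k(\bar x_k\bar x_k^\top-I)\Big\|_{(r)}\le5\zeta,\quad\text{and likewise for }\bar y.\tag{A.3}$$
The rest of the argument is deterministic.

**Lemma A.4.** Assume (A.2), (A.3), $\zeta\le1/80$ and $\epsilon\le\zeta^2\tau/8$. Let $\operatorname{rank}M\le R$, and put $\Delta=M^*-M$ and $N=Q_L\Delta Q_R$.

(a) Some admissible $w$, supported on the genuine triples, satisfies (4.2)–(4.4) with the right sides halved.

(b) We have $\operatorname{rank}N\le r$, and every admissible $w$ satisfies
$$\langle G(w),\Delta\rangle\ge\phi(\Delta)-\epsilon\|N\|_*-20\zeta\|\Delta\|_F-2\nu.$$

*Proof.* (a) Let $\Sigma$ be a positive semidefinite operator on $\mathcal T$ with trace at most one. Draw $H\sim N(0,\Sigma)$ and put $s_k^2=\mathbb E_H\langle\bar A_k,H\rangle^2$. Matrices in $\mathcal T$ have rank at most $2R$, so (A.2) gives
$$\frac1m\sum_ks_k=\sqrt{\pi/2}\ \mathbb E_H\frac1m\sum_k|\langle\bar A_k,H\rangle|\le\sqrt{\pi/2}\,(1+4\zeta)\le2.$$
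Hence $v_k=\mathbf 1\{s_k\le2/\tau\}$ satisfies $\sum_kv_k\ge(1-\tau)m$ and $\frac1m\sum_kv_ks_k^2\le4/\tau$.

The last expression is bilinear in $(v,\Sigma)$. By the minimax theorem, a single $v\in[0,1]^m$ of mass at least $(1-\tau)m$ satisfies this bound for all $\Sigma$. Obtain $w$ from $v$ by zeroing the corrupted indices. Its mass is at least $(1-2\tau)m$, and it satisfies (4.3) with right side $4/\tau$. By (A.3), the left sides of (4.2) are at most $5\zeta$. By (A.2), that of (4.4) is at most $1+4\zeta\le2$.

(b) Since $N=Q_LM^*Q_R$, its rank is at most $r$. Let $O$ be the set of corrupted indices, and put $u_k=w_k\mathbf 1\{k\notin O\}$. Then $\sum_ku_k\ge(1-3\tau)m$. We split $\langle G(w),\Delta\rangle$ into three parts.

*Genuine triples.* By (A.1) and (A.2), they contribute at least $\phi(\Delta)-4\zeta\|\Delta\|_F-2\nu$.

*Corrupted triples, tangent part.* The matrix $\Delta-N$ is the orthogonal projection of $\Delta$ onto $\mathcal T$. By Cauchy–Schwarz and (4.3),
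$$\frac1m\sum_{k\in O}w_k|\langle A_k,\Delta-N\rangle|\le\sqrt{8\epsilon/\tau}\,\|\Delta\|_F\le\zeta\|\Delta\|_F.$$

*Corrupted triples, normal part.* Let $N_L=(NN^\top)^{1/2}$ and $N_R=(N^\top N)^{1/2}$. Each has rank at most $r$, trace $\|N\|_*$, and Frobenius norm at most $\|\Delta\|_F$. The singular value decomposition of $N$ gives
$$|x^\top Ny|\le\tfrac12(x^\top N_Lx+y^\top N_Ry).$$
Subtracting the matrix in (A.3) from the one in (4.2) gives $\|\frac1m\sum_{k\in O}w_k(x_kx_k^\top-I)\|_{(r)}\le15\zeta$. Therefore
$$\frac1m\sum_{k\in O}w_k\,x_k^\top N_Lx_k\le\epsilon\|N\|_*+15\zeta\|\Delta\|_F.$$
The same bound holds for $y$, and hence for $\frac1m\sum_{k\in O}w_k|\langle A_k,N\rangle|$. Combining the three parts proves the claim. ∎

The condition $\epsilon\le\zeta^2\tau/8$ holds in both theorems, by the choice of $c$ and $c_K$.

In Theorem 5.2, Lemma A.3 gives $\epsilon\|N\|_*\le(1-\eta)\phi(\Delta)$ and $\phi(\Delta)\ge\frac2\pi\|\Delta\|_F$. Thus
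$$\langle G_t,\Delta\rangle\ge\Big(\frac2\pi-\frac1{10}\Big)\eta\|\Delta\|_F-2\nu\ge\alpha\|\Delta\|_F-2\nu.$$

In Theorem 5.3 we have $\phi(\Delta)\ge\|\Delta\|_F/K^2$ and $\|N\|_*\le\sqrt r\|\Delta\|_F$. Both $\epsilon\sqrt r$ and $20\zeta$ are at most $1/(4K^2)$, so again $\langle G_t,\Delta\rangle\ge\alpha\|\Delta\|_F-2\nu$.

In both cases, (4.4) is the other hypothesis of Lemma A.1. ∎

### A.3 Proof of Theorem 5.4

Write $\xi=(x,y)\in\mathbb R^{2n}$ and
$$P=\begin{pmatrix}UU^\top&0\\0&VV^\top\end{pmatrix},\qquad J=\begin{pmatrix}0&UV^\top\\VU^\top&0\end{pmatrix}.$$
A genuine rating is $z=\xi^\top J\xi/2$. It has the law of $\langle g,g'\rangle$ for every $U,V$, so the ratings are independent of $(U,V)$. The next two lemmas are proved in Appendix B.

**Lemma A.5** (Conditional moments). There are functions $c_{ij}(z)$, depending only on $r$, such that a genuine triple satisfies the following identity of formal power series in $t\in\mathbb R^{2n}$:
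$$\mathbb E\big[e^{\langle t,\xi\rangle-\|t\|^2/2}\,\big|\,z,U,V\big]=\sum_{i,j\ge0}\frac{c_{ij}(z)}{i!\,j!}\Big(\frac{t^\top Pt}2\Big)^i\Big(\frac{t^\top Jt}2\Big)^j.\tag{A.4}$$
Here $c_{00}=1$, $c_{01}=z/r$ and $\mathbb E|c_{10}|\le2/r$. For $s=i+j\ge1$, both $c_{ij}$ and $c_{10}^ic_{01}^j$ have $L^2$ norm at most $(3s)^sr^{-i-j/2}$.

**Lemma A.6** (Averaging over subspaces). If $p+q\le D$ and $D\ge2$, then
$$\big\|\mathbb E[P^{\otimes p}\otimes J^{\otimes q}]\big\|_F\le(CD/n)^{(p+q)/2}\,r^{p+q/2}.$$

**The adversary.** Let $v(z)=|c_{10}|+|c_{01}|+\delta$. Independently for each triple, with probability $v/(1+v)$, replace $\xi$ by a centered Gaussian vector with covariance
$$I_{2n}-(c_{10}P+c_{01}J)/v.$$
This matrix is positive definite because $\|P\|_2=\|J\|_2=1$. The overall replacement probability is at most $\mathbb Ev\le2/r+\beta_r+\delta\le\epsilon-\delta$. Hoeffding's inequality gives the stated bound on the number of replacements.

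A centered Gaussian vector with covariance $\Sigma$ has generating series $\exp(t^\top(\Sigma-I)t/2)$. After corruption, (A.4) therefore holds with $c_{ij}$ replaced by
$$b_{ij}=\frac{c_{ij}+v\,(-c_{10}/v)^i(-c_{01}/v)^j}{1+v}.$$
Call the resulting series $\Phi(t;z,U,V)$. We have $b_{00}=1$ and $b_{10}=b_{01}=0$. Since $v\ge\delta$, Lemma A.5 gives, for $s=i+j\ge2$,
$$\|b_{ij}\|_{L^2}\le2\delta^{1-s}(3s)^sr^{-i-j/2}.\tag{A.5}$$

**Hermite expansion.** Let $h_{\mathbf a}$ be the orthonormal Hermite polynomials in all $2nm$ feature coordinates, and let $\mu_{\mathbf a}=\mathbb E_{\mathbb P}[h_{\mathbf a}\mid z_1,\dots,z_m]$. Expand $f=\sum_{\mathbf a}f_{\mathbf a}h_{\mathbf a}$, where the $f_{\mathbf a}$ are functions of the ratings. The ratings have the same law under $\mathbb P$ and $\mathbb Q$, so
$$\mathbb E_{\mathbb P}f-\mathbb E_{\mathbb Q}f=\sum_{\mathbf a\ne0}\mathbb E[f_{\mathbf a}\mu_{\mathbf a}],\qquad\operatorname{Var}_{\mathbb Q}f\ge\sum_{\mathbf a\ne0}\mathbb Ef_{\mathbf a}^2.$$
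By Cauchy–Schwarz and $\mu_0=1$, it suffices to prove
$$\sum_{|\mathbf a|\le D}\mathbb E\mu_{\mathbf a}^2\le\exp\big(CmD^2/(\delta^2n^2)\big).\tag{A.6}$$

The triples are independent given $U,V$, and the ratings are independent of $U,V$. Hence
$$\sum_{\mathbf a}\mu_{\mathbf a}\frac{\mathbf t^{\mathbf a}}{\sqrt{\mathbf a!}}=\mathbb E_{U,V}\prod_{k=1}^m\Phi(t_k;z_k,U,V),\qquad\mathbf t=(t_1,\dots,t_m).$$
Give polynomials in $\mathbf t$ the norm in which the monomials $\mathbf t^{\mathbf a}/\sqrt{\mathbf a!}$ are orthonormal, with coefficients measured in $L^2$ of the ratings. The left side of (A.6) is the squared norm of the part of this series of degree at most $D$.

For a deterministic tensor $W$, the polynomial $\langle W,\bigotimes_kt_k^{\otimes\ell_k}\rangle$ has norm at most $\|W\|_F\prod_k\sqrt{\ell_k!}$. Indeed, equality holds when $W$ is symmetric within each block, and symmetrization does not increase $\|W\|_F$.

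**Summation.** Only even degrees occur in each $t_k$. The component of degrees $(2s_1,\dots,2s_m)$ is
$$\sum_{i_k+j_k=s_k}\Big(\prod_k\frac{b_{i_kj_k}(z_k)}{2^{s_k}\,i_k!\,j_k!}\Big)\ \mathbb E_{U,V}\prod_k(t_k^\top Pt_k)^{i_k}(t_k^\top Jt_k)^{j_k}.$$
Apply the triangle inequality, (A.5) and Lemma A.6. The powers of $r$ cancel exactly, and $\sum_{i+j=s}(2^s\,i!\,j!)^{-1}=1/s!$. So this component has norm at most $\prod_k\lambda_{s_k}$, where $\lambda_0=1$, $\lambda_1=0$, and
$$\lambda_s=\frac{\sqrt{(2s)!}}{s!}\cdot2\delta^{1-s}(3s)^s(CD/n)^{s/2}\qquad(s\ge2).$$
Since $\sqrt{(2s)!}\le2^ss!$, we have $\lambda_s^2\le4\delta^2(s^2\gamma)^s$ with $\gamma=36CD/(\delta^2n)$. The hypothesis on $D$ ensures $D^2\gamma\le1/2$, so
$$\sum_{2\le s\le D}\lambda_s^2\le4\delta^2\gamma^2\sum_{s\ge2}s^4\,2^{2-s}\le\frac{C'D^2}{\delta^2n^2}.$$
Distinct components are orthogonal. The left side of (A.6) is thus at most $(1+C'D^2/(\delta^2n^2))^m$, which proves the theorem. ∎

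### A.4 Proof of Proposition 5.5

(a) If $M$ is another such matrix, then $\Delta=M^*-M$ satisfies $\langle\bar A_k,\Delta\rangle=0$ for at least $4m/5$ indices. Apply Lemma A.2(i) with $q=2r$, $\tau=1/5$ and $\zeta=1/20$, together with Lemma A.3(a). This gives $\frac2\pi\|\Delta\|_F\le(5^{-1/2}+0.1)\|\Delta\|_F$, so $\Delta=0$.

(b) Use the parameters of Theorem 5.2 with $\eta=1/2$ and rank bound $n$. Drop (4.2), and take $Q_L=Q_R=0$, so that $\mathcal T=\mathbb R^{n\times n}$. For $m\ge Cn^2$, (A.2) holds for all $H$. The proof of Lemma A.4 then applies with $N=0$, and Lemma A.1 gives success. ∎

## B Proofs of the Technical Lemmas in Section A

### B.1 Proof of Lemma A.1

The claim holds at $t=0$. Suppose $\|\Delta\|_F\le\rho_t$. Put $\gamma=\alpha\rho_t/B^2$ and $\Delta'=M^*-M_{t+1}$. Let $E=M_t+\gamma G_t-M_{t+1}$ be the part discarded by thresholding.

If $E\ne0$, then $M_{t+1}$ has $R$ singular values of size at least $\|E\|_2$. The Eckart–Young theorem then gives $\|\Delta'\|_F\ge\sqrt{R-r}\,\|E\|_2$. Let $Q,Q'$ project onto the complements of the column and row spaces of $M_{t+1}$. We have $E=QEQ'$, and $Q\Delta'Q'=QM^*Q'$ has rank at most $r$. So in all cases
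$$\langle E,\Delta'\rangle\le\sqrt r\,\|E\|_2\|\Delta'\|_F\le\sqrt{\frac r{R-r}}\,\|\Delta'\|_F^2\le\frac{\theta^2}8\|\Delta'\|_F^2.$$

Let $\Pi$ project onto the linear span of $\Delta$ and $\Delta'$. Matrices in this span have rank at most $3R$, so $\|\Pi G_t\|_F\le B$. Taking the inner product of $\Delta'=\Delta-\gamma G_t+E$ with $\Delta'$ gives
$$(1-\theta^2/8)\|\Delta'\|_F\le\|\Delta-\gamma\Pi G_t\|_F.$$
The square of the right side is at most
$$\|\Delta\|_F^2-2\theta^2\rho_t\|\Delta\|_F+\theta^2\rho_t^2+4\gamma\nu.$$
The first three terms form a convex function of $\|\Delta\|_F\in[0,\rho_t]$, with maximum $(1-\theta^2)\rho_t^2$. The last term is at most $\theta^2\rho_t^2/2$, because $\rho_t\ge8\nu/\alpha$. Since $\sqrt{1-\theta^2/2}\le(1-\theta^2/8)^2$, we obtain $\|\Delta'\|_F\le(1-\theta^2/8)\rho_t\le\rho_{t+1}$. ∎

### B.2 Proof of Lemma A.2

By homogeneity, assume $\|H\|_F=1$, so that $\|H\|_*\le\sqrt q$. Let $\varepsilon_k$ be independent random signs, and let $\chi_p$ be the $L^p$ norm of $\|\frac1m\sum_k\varepsilon_kZ_k\|_2$. For a 1-Lipschitz function $\psi$ with $\psi(0)=0$, symmetrization and contraction (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12) give
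$$\Big\|\sup_H\Big|\frac1m\sum_k\psi(\langle Z_k,H\rangle)-\mathbb E\psi(\langle Z,H\rangle)\Big|\Big\|_{L^p}\le4\sqrt q\,\chi_p.$$

In case (i), $\varepsilon_k\,a^\top Z_ka'$ is centered with bounded subexponential norm for all unit $a,a'$. Bernstein's inequality and a union bound over two $1/4$-nets give $\chi_n\le C\sqrt{n/m}$.

In case (ii), the matrix Bernstein inequality (Tropp, 2012) gives
$$\Pr\Big\{\Big\|\frac1m\sum_k\varepsilon_kZ_k\Big\|_2>s\Big\}\le2n\exp\Big(-\frac{ms^2}{2\Lambda n(1+s/3)}\Big),$$
so $\chi_{7\log n}\le C\sqrt{\Lambda n\log n/m}$.

By Markov's inequality, with $p=n$ and $p=7\log n$ respectively, the supremum exceeds $\zeta$ with probability at most $e^{-p}$. Apply this to the three functions $s$, $|s|$ and $(|s|-\ell)_+$, where $\ell=b/(2\sqrt\tau)$. Since $(|s|-\ell)_+\le s^2/(4\ell)$,
$$\frac1m\sum_k(1-u_k)|\langle Z_k,H\rangle|\le\tau\ell+\frac{b^2}{4\ell}+\zeta=b\sqrt\tau+\zeta.$$
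Adding the deviation $\zeta$ of the unweighted sum proves the lemma. ∎

### B.3 Proof of Lemma A.3

(a) Conditioning on $y$ gives $\phi(H)\ge a\,\mathbb E\|Hy\|$. By Jensen's inequality,
$$\mathbb E\|Hy\|\ge\Big(\sum_i\big(\mathbb E|(Hy)_i|\big)^2\Big)^{1/2}\ge a\|H\|_F.$$

(b) We have $\mathbb E[x^\top Hy\mid Qx,Q'y]=x^\top Ny$, so $\phi(H)\ge\phi(N)$. By rotation invariance, $\phi(N)=\mathbb E|\sum_{i\le r}\sigma_i(N)g_ig_i'|$. This is a convex symmetric function of the $r$ singular values. Averaging over their permutations gives $\phi(N)\ge(\|N\|_*/r)\,\mathbb E|\langle g,g'\rangle|=\beta_r\|N\|_*$. ∎

### B.4 Proof of Lemma A.5

The matrix $J$ has eigenvalues $1$ and $-1$, each with multiplicity $r$, and $J^2=P$. A Gaussian integral in its eigenbasis gives, for real $\omega$,
$$\mathbb E\big[e^{\mathrm i\omega z}e^{\langle t,\xi\rangle-\|t\|^2/2}\,\big|\,U,V\big]=(1+\omega^2)^{-r/2}\exp\Big(\frac{\mathrm i\omega\,t^\top Jt-\omega^2\,t^\top Pt}{2(1+\omega^2)}\Big).$$
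Compare coefficients of $t$ and use the uniqueness of Fourier transforms. Identity (A.4) follows once we find integrable functions $c_{ij}$ with
$$\mathbb E[c_{ij}(z)e^{\mathrm i\omega z}]=(\mathrm i\omega)^{2i+j}(1+\omega^2)^{-r/2-i-j}.\tag{B.1}$$

Write $z=\sqrt S\,\gamma$, with independent $S\sim\chi_r^2$ and $\gamma\sim N(0,1)$. Let $\mathrm{He}_\ell$ be the monic Hermite polynomials, and define
$$c_{ij}(z)=\frac{\mathbb E[S^{j/2}\,\mathrm{He}_{2i+j}(\gamma)\mid z]}{\mathbb ES^{i+j}}.$$
Then (B.1) follows from the identities
$$\mathbb E[\mathrm{He}_\ell(\gamma)e^{\mathrm ia\gamma}]=(\mathrm ia)^\ell e^{-a^2/2},\qquad\mathbb E[S^se^{-\omega^2S/2}]=(1+\omega^2)^{-r/2-s}\,\mathbb ES^s.$$
In particular, $c_{00}=1$, $c_{01}=z/r$ and $c_{10}=\mathbb E[\gamma^2-1\mid z]/r$, so $\mathbb E|c_{10}|\le2/r$.

Since $\mathbb ES^s=r(r+2)\cdots(r+2s-2)$, Jensen's inequality gives
$$\mathbb Ec_{ij}^2\le(2i+j)!\,\frac{\mathbb ES^j}{(\mathbb ES^s)^2}\le(2s)^{2s}r^{-2i-j}.$$
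Finally, Gaussian hypercontractivity states that $\|F\|_{L^p}\le(p-1)\|F\|_{L^2}$ for polynomials $F$ of degree at most two and $p\ge2$. With Jensen's inequality, it yields $\|c_{10}\|_{L^{2s}}\le3s/r$ and $\|c_{01}\|_{L^{2s}}\le3s/\sqrt r$. Hölder's inequality then gives the bound on $c_{10}^ic_{01}^j$. ∎

### B.5 Proof of Lemma A.6

Let primes denote an independent copy. The squared norm in question equals $\mathbb E[\langle P,P'\rangle^p\langle J,J'\rangle^q]$, where
$$\langle P,P'\rangle=\|U'^\top U\|_F^2+\|V'^\top V\|_F^2,\qquad\langle J,J'\rangle=2\langle U'^\top U,V'^\top V\rangle.$$

We use the standard comparison of random frames with Gaussian matrices. Realize $U$ and $V$ as the polar factors of independent standard Gaussian $n\times r$ matrices $\Gamma_1$ and $\Gamma_2$. By rotation invariance, $\mathbb E[\Gamma_1\mid U]=\lambda U$ and $\mathbb E[\Gamma_2\mid V]=\lambda V$, where
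$$\lambda=\frac{\mathbb E\|\Gamma_1\|_*}r\ge\frac{(\mathbb E\|\Gamma_1\|_F)^2}{r\,\mathbb E\|\Gamma_1\|_2}\ge\frac{2nr/\pi}{2r\sqrt n}=\frac{\sqrt n}\pi.$$
By Jensen's inequality, replacing $U,V$ with $\Gamma_1/\lambda,\Gamma_2/\lambda$ can only increase the $L^D$ norms of both inner products. The matrices $U'^\top\Gamma_1$ and $V'^\top\Gamma_2$ are independent standard Gaussian $r\times r$ matrices. Hypercontractivity therefore gives
$$\|\langle P,P'\rangle\|_{L^D}\le CDr^2/n,\qquad\|\langle J,J'\rangle\|_{L^D}\le CDr/n.$$
Hölder's inequality completes the proof. ∎
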